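# Global Behavior of Directional Newton and Halley Methods with Random Directions

Claude

*Autonomous unpublished manuscript*

The undamped directional Newton and Halley methods are applied, along independent uniformly random directions, to a real or complex polynomial of degree at least 2 in $n\ge2$ variables. The polynomial is assumed to have a zero and to be nonsingular, also at infinity. The starting point is any non-critical point. The Newton method is shown to converge almost surely, at a quadratic rate, with exactly one exception: real polynomials in $n\ge3$ variables with a bounded zero set. The exception occurs because the real iterates form a Brownian path observed at stopping times. For complex polynomials, and real ones of odd degree, the expected number of iterations before quadratic convergence begins is polynomial in $n$, the degree and a condition number. If the zero set is unbounded and two further generic conditions hold, the Halley method converges almost surely at a cubic rate.

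### 1. Introduction

An iteration will be specified by one step, from a point $x$ to its successor $x_+$. Superscripts number the iterates and subscripts number the coordinates. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, the product $a\cdot b=\sum a_ib_i$ is bilinear, and $\|\cdot\|$ is the Euclidean norm.

For the equation
$$f(x)=0,\qquad x\in\mathbb K^n, \tag{1}$$
with $\mathbb K=\mathbb R$, Levin and Ben-Israel studied the *directional Newton method* [10],
$$x_+:=x-\frac{f(x)}{\nabla f(x)\cdot d}\,d, \tag{2}$$
and the *directional Halley method* [9],
$$x_+:=x-\frac{2f(x)\,\nabla f(x)\cdot d}{2(\nabla f(x)\cdot d)^2-f(x)\,d\cdot f''(x)d}\,d. \tag{3}$$
They proved quadratic and cubic convergence, respectively, for suitable directions $d$ and a sufficiently small $|f(x^0)|$. Later results on directional methods, such as [1] and [2], are also of this semilocal kind. The experiments of [9, § 6] go further: random polynomials are solved from the fixed point $(1,\dots,1)$, with no assumption that a zero is near. We ask when such an iteration must succeed.

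For $n=1$ this is the problem of general convergence posed by Smale [15]. The Newton method for
$$\psi(t):=t^3-2t+2 \tag{4}$$
has the attracting cycle $\{0,1\}$. McMullen [11] proved that no rational purely iterative method is generally convergent for complex polynomials of degree at least 4. Attracting cycles also occur for $n\ge 2$ when $d$ is the gradient, see Example 1.

Known remedies control the step length, as in Hirsch and Smale [5] and Shub and Smale [14], or use special starting points, as in Hubbard, Schleicher and Sutherland [6]. The closest result to ours is due to Sumi [16]. In one complex variable, a suitable random relaxation of the Newton step gives almost sure convergence from every non-critical point, at a linear rate. For nonconvex minimization, Huynh and Engquist [7] prove almost sure, eventually quadratic convergence of a randomized Newton method. They argue by repeated entrances into a region of local convergence, as we also do.

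Here the formulas (2) and (3) are left unchanged, and the directions are **independent and uniformly distributed on the unit sphere** of $\mathbb K^n$, $n\ge2$. A step then needs only derivatives along $d$. The successor of $x$ is confined to a hypersurface determined by $x$, and for some polynomials no choice of directions ever leads to a zero, see Example 2.

Let $f$ be a polynomial of degree $m\ge2$ that is nonsingular in the sense of Definition 1, with zero set $Z\neq\emptyset$. Let $x^0$ be neither a zero nor a critical point. We prove the following.

- If $Z$ is unbounded, the method (2) converges almost surely, at a quadratic rate. If $\mathbb K=\mathbb C$ or $m$ is odd, the expected length of the initial phase is polynomial in $n$, $m$ and a condition number, uniformly in $x^0$. See § 3, Theorem 1.
- If $Z$ is unbounded and the generic conditions (14) hold, the method (3) converges almost surely, at a cubic rate. See § 4, Theorem 2.
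- If $Z$ is bounded, the method (2) converges almost surely for $n=2$. For $n\ge3$ it escapes to infinity with a probability strictly between 0 and 1. See § 6, Theorem 4.

The last result comes from an exact representation of the real iteration (2) by Brownian motion, see § 5, Theorem 3. The exception disappears if the directions are biased toward the gradient, see Theorem 5.

### 2. Nonsingular polynomials and local convergence

Except in § 5, $f$ is a polynomial over $\mathbb K$ of degree $m\ge2$ in $n\ge 2$ variables. Its homogeneous part of degree $m$ is denoted by $F$.

**Definition 1.** *The polynomial $f$ is nonsingular if $\nabla f\ne0$ on $Z$ and $\nabla F\neq0$ on $\mathbb K^n\setminus\{0\}$.*

In §§ 2–4 and § 6 we assume that $f$ is nonsingular. Its critical set is then compact.

The set $Z$ is unbounded if and only if $F$ has a nontrivial zero. Over $\mathbb C$ both statements always hold. Over $\mathbb R$, the form $F$ changes sign at any nontrivial zero, so that $f$ changes sign on all large spheres. If there is no such zero, then $F$ is definite and $Z$ is compact.

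The steps (2) and (3) do not change when $f$ or $d$ is multiplied by a nonzero scalar. Let $\tilde f$ be the form of degree $m$ on $\mathbb K^{n+1}$ with $\tilde f(1,x)=f(x)$. Scale $f$ so that the maximum of $|\tilde f|$ on the unit sphere is 1, and put
$$\langle x\rangle:=\sqrt{1+\|x\|^2},\qquad e(x):=\frac{|f(x)|}{\langle x\rangle^m}.$$
Kellogg's inequality, see [3, Theorem 2.13 and Corollary 2.20], bounds the norm of the $j$-th derivative of $\tilde f$ on the unit sphere by $m^j$. Hence $\tilde f$ is $m$-Lipschitz on the unit ball, and
$$\|f^{(j)}(x)\|\le m^j\langle x\rangle^{m-j},\qquad |mf(x)-x\cdot\nabla f(x)|\le m\langle x\rangle^{m-1}. \tag{5}$$
The second bound uses Euler's identity.

As in [3], we measure conditioning relative to this maximum norm. Define $\kappa\ge1$ by
$$\frac1\kappa:=\inf_{x\in\mathbb K^n}\max\Big\{e(x),\ \frac{\|\nabla f(x)\|}{m\langle x\rangle^{m-1}}\Big\}. \tag{6}$$
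Definition 1 makes $\kappa$ finite. Let
$$\eta:=\frac1{128\,n\kappa^2},\qquad \Omega:=\{x:e(x)<\eta\},\qquad \theta_j:=2^{-j-2}.$$
We write $p=2$ for the method (2) and $p=3$ for the method (3).

**Lemma 1.** *Let $x^0\in\Omega$, and let the unit directions satisfy*
$$|\nabla f(x^j)\cdot d^j|\ge\frac{\theta_j}{\sqrt n}\|\nabla f(x^j)\|,\qquad j=0,1,\dots \tag{7}$$
*Then the iterates converge to a zero $x^*$, and*
$$e(x^j)\le2^{-p^j},\qquad \|x^j-x^*\|\le\langle x^0\rangle\,2^{-p^j}. \tag{8}$$

*Proof.* Let $z_j:=4n\kappa^2e(x^j)/\theta_j^2$, so that $z_0\le\frac12$. We show that $z_j\le\frac12$ implies $z_{j+1}\le z_j^p$, omitting the index $j$.

Since $e(x)<1/\kappa$, we have $\|\nabla f\|\ge m\langle x\rangle^{m-1}/\kappa$. The Newton step is $td$ and the Halley step is $td/(1-L)$, where
$$t:=-\frac{f}{\nabla f\cdot d},\qquad L:=\frac{f\;d\cdot f''d}{2(\nabla f\cdot d)^2}.$$
By (5) and (7),
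$$\rho:=\frac{m|t|}{\langle x\rangle}\le\frac{\theta z}{4\sqrt n\,\kappa}\le\frac1{32},\qquad |L|\le\frac z8\le\frac1{16}.$$
Either step therefore has length at most $\langle x\rangle/(30m)$. For $y$ between $x$ and $x_+$ and $0\le i\le m$, the ratio $(\langle y\rangle/\langle x\rangle)^i$ lies between $29/30$ and $30/29$.

*Newton step.* The linear Taylor polynomial vanishes at $x_+$, so (5) gives $e(x_+)\le\rho^2$. Therefore
$$z_+=16n\kappa^2e(x_+)/\theta^2\le z^2.$$

*Halley step.* The quadratic Taylor polynomial takes the value $fL^2/(1-L)^2$ at $x_+$, so (5) gives $e(x_+)\le2e(x)|L|^2+\rho^3$. Therefore
$$z_+\le z^3/8+z^3/16\le z^3.$$

By induction, $e(x^j)\le z_j\le2^{-p^j}$. Moreover $\|x^{j+1}-x^j\|\le\frac12\theta_jz_j\langle x^j\rangle$, which gives $\langle x^j\rangle\le2\langle x^0\rangle$. Summing the steps proves (8). $\square$

**Definition 2.** *The iteration converges with order $p$ if it is defined for all $k$, and $\|x^{T+j}-x^*\|=O(2^{-p^j})$ for some index $T$ and some zero $x^*$. The probability of this event, starting from $x$, is $w(x)$.*

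*A step is admissible if its denominator is nonzero. For an open set $U$, let $S(U)$ be the set of points from which $U$ can be reached in finitely many admissible steps, possibly none.*

**Lemma 2.** *For either method:*

- (a) *$w\ge\frac12$ on $\Omega$.*
- (b) *Almost surely, an iteration that is defined for all $k$ either converges with order $p$ or has $w(x^k)\to0$.*
- (c) *$S(U)$ is open. If $\inf_Uw>0$, then $w$ has a positive lower bound on every compact subset of $S(U)$.*

*Proof.* (a) A uniform unit vector satisfies $\mathbb P(|d_1|<a)\le a\sqrt n$. Given the past, (7) thus fails at step $j$ with probability at most $\theta_j$. Since $\sum\theta_j=\frac12$, Lemma 1 gives the claim.

(b) By the Markov property, $w(x^k)$ is the conditional probability of convergence with order $p$, given the first $k$ steps. By Lévy's zero–one law it tends to the indicator of that event.

(c) Suppose a finite sequence of admissible steps leads from $x$ into $U$. By continuity the same holds for all nearby starting points and directions, and these directions have positive probability. $\square$

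### 3. The directional Newton method (2) with an unbounded zero set

Let $x$ be neither a zero nor a critical point, and put
$$\ell_x(y):=f(x)+\nabla f(x)\cdot(y-x),\qquad H_x:=\{y:\ell_x(y)=0\},\qquad s:=\frac{|f(x)|}{\|\nabla f(x)\|}.$$
The linear functional $\gamma(d):=-s\,\nabla f(x)\cdot d/f(x)$ has norm 1, and (2) becomes
$$x_+=x+\frac{s}{\gamma(d)}\,d. \tag{9}$$
The successors of $x$ fill the hyperplane $H_x$, and the random successor has a density there.

The critical set is compact and $H_x$ is not, so their intersection is a proper algebraic subset of $H_x$. Hence, from a non-critical point, the iteration almost surely avoids the critical set and is defined for all $k$.

**Lemma 3.** *Let $\mathbb K=\mathbb C$ or let $m$ be odd. Put $\beta:=\dim_{\mathbb R}\mathbb K$ and $\delta:=\eta^3/(10m^2)$. From every non-critical $x\notin\Omega$, the step (2) enters $\Omega$ with probability at least $\delta^\beta/2$.*

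*Proof.* In homogeneous coordinates the step is linear in $d$. Define $A:\mathbb K^n\to\mathbb K^{n+1}$ by
$$Ad:=\big(\gamma(d),\ \gamma(d)x+sd\big).$$
For admissible $d$ we have $Ad=\gamma(d)(1,x_+)$, and so
$$e(x_+)=\big|\tilde f\big(Ad/\|Ad\|\big)\big|. \tag{10}$$

*The condition number of $A$.* Clearly $\|Ad\|\le(\langle x\rangle+s)\|d\|$. Let
$$D:=|\gamma(x)+s|=\frac{|f-x\cdot\nabla f|}{\|\nabla f\|}.$$
Applying $\gamma$ to the second component of $Ad$ gives $\|Ad\|\ge|\gamma(d)|\sqrt{1+D^2}$. Also $s\|d\|\le\|Ad\|+|\gamma(d)|\,\|x\|$. So $A$ is injective, and the ratio of its extreme singular values satisfies
$$\operatorname{cond}A\le\Big(1+\frac{\langle x\rangle}{s}\Big)\Big(1+\frac{\langle x\rangle}{\sqrt{1+D^2}}\Big). \tag{11}$$
By (5) and $e(x)\ge\eta$,
$$s\ge\eta\langle x\rangle/m, \tag{12}$$
so the first factor in (11) is at most $2m/\eta$.

If $\langle x\rangle\le4/\eta$, the second factor is at most $5/\eta$. If $\langle x\rangle>4/\eta$, then (5) gives
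$$|f-x\cdot\nabla f|\ge(m-1)|f|-m\langle x\rangle^{m-1}\ge\Big(m-1-\frac m4\Big)|f|\ge\frac m4|f|.$$
Then $D\ge ms/4\ge\eta\langle x\rangle/4$, and the second factor is again at most $5/\eta$. In both cases $\operatorname{cond}A\le10m/\eta^2$.

*A random plane of directions.* Generate $d$ by choosing a uniformly random 2-dimensional subspace $V\subset\mathbb K^n$, and then a uniform unit vector in $V$. On $V$ the function $\tilde f\circ A$ is a binary form of degree $m$. By hypothesis it vanishes at some unit vector $d^*\in V$.

Suppose that $\operatorname{dist}(d,\mathbb Kd^*)<\delta$. The unit vector $Ad/\|Ad\|$ is then at distance less than $\delta\operatorname{cond}A$ from its orthogonal projection on the line $\mathbb KAd^*$, where $\tilde f$ vanishes. By (10) and the Lipschitz bound,
$$e(x_+)<m\delta\operatorname{cond}A\le\eta.$$
Given $V$, the event $\operatorname{dist}(d,\mathbb Kd^*)<\delta$ has probability $\frac2\pi\arcsin\delta$ over $\mathbb R$ and $\delta^2$ over $\mathbb C$. $\square$

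The next lemma applies to both methods and to all degrees. As in [6], it exploits the simple form of the iteration near infinity.

**Lemma 4.** *Let $Z$ be unbounded. For either method there are $R,q>0$ such that $w(x)\ge q$ whenever $\|x\|>R$.*

*Proof.* First apply the method to $F$. Let $S$ be the set of $y\ne0$ from which finitely many admissible steps lead into the open cone $\{y:|F(y)|<\eta\|y\|^m\}$. This set is open and invariant under nonzero scalars. It contains the nontrivial zeros of $F$, so it is not empty.

Let $y\neq0$ lie in the closure of $S$, with $F(y)\ne0$. By Euler's identity the direction $d=y$ is admissible. It gives the step $t_0y$, where $t_0=-1/m$ for (2) and $t_0=-2/(m+1)$ for (3).

For small $v$ orthogonal to $y$, the direction $y+v$ gives the step $t(v)(y+v)$, with $t$ smooth and $t(0)=t_0\notin\{0,-1\}$. The successor is a nonzero multiple of
$$y+\frac{t(v)}{1+t(v)}\,v.$$
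By the inverse function theorem these points fill a neighborhood of $y$ in $y+y^\perp$, and their scalar multiples fill a neighborhood of $y$ in $\mathbb K^n$. Some successor of $y$ therefore lies in $S$, and so $y\in S$. Since $\mathbb K^n\setminus\{0\}$ is connected, it equals $S$.

Now let $f_r(y):=r^{-m}f(ry)$, which tends to $F$ coefficientwise as $r\to\infty$. With the same directions, the iterates for $f$ from $ry$ are $r$ times the iterates for $f_r$ from $y$. Also
$$e(ry)=\frac{|f_r(y)|}{(r^{-2}+\|y\|^2)^{m/2}}.$$
By continuity, every unit vector has a neighborhood with the following property: one nonempty open set of finite direction sequences leads from $ry$ into $\Omega$, for all $y$ in the neighborhood and all large $r$. Finitely many such neighborhoods cover the unit sphere, and Lemma 2(a) completes the proof. $\square$

**Theorem 1.** Let $f$ be a nonsingular polynomial of degree $m\ge2$ in $n\ge2$ variables, with $Z$ unbounded, and let $\nabla f(x^0)\ne0$. Apply (2) with independent uniform directions. Then:

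- (a) The iterates converge almost surely to a zero $x^*$, with order 2.
- (b) If $\mathbb K=\mathbb C$ or $m$ is odd, there is a random index $T$ such that $e(x^{T+j})\le2^{-2^j}$ and $\|x^{T+j}-x^*\|\le\langle x^T\rangle2^{-2^j}$ for all $j\ge0$, and
$$\mathbb E\,T\le C\,(m^2n^3\kappa^6)^\beta. \tag{13}$$
Here $C$ is an absolute constant, $\beta=1$ over $\mathbb R$ and $\beta=2$ over $\mathbb C$.

Note: In the cases covered by (b), the set $Z$ is automatically unbounded.

*Proof of (a).* Let $x\notin\Omega$ be non-critical, with $\|x\|\le R$. By (9) and (12), the step has length at least $\eta/(m|\gamma(d)|)$. This exceeds $2R$ with a positive probability independent of $x$, and then $\|x_+\|>R$. By Lemmas 2(a) and 4, $w$ has a positive lower bound on all non-critical points. Lemma 2(b) gives the claim.

*Proof of (b).* Wait until an iterate lies in $\Omega$. By Lemma 3 the expected wait is at most $2\delta^{-\beta}$. Then begin a *trial*, which lasts as long as (7) holds, with $j$ counted from the beginning of the trial. If (7) fails, wait again and begin a new trial.

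A trial fails at its step $j$ with probability at most $\theta_j$. It therefore lasts forever with probability at least $\frac12$, and the expected number of steps lost in it is at most $\sum(j+1)\theta_j=1$.

Let $T$ be the beginning of the trial that lasts forever. The expected number of trials is at most 2, so $\mathbb ET\le2(2\delta^{-\beta}+1)$, which is (13). The error bounds follow from Lemma 1. $\square$

### 4. The directional Halley method (3) with an unbounded zero set

Two difficulties arise for (3). Its steps from a given point can be bounded, and every critical point of $f$ is a fixed point. We assume
$$f''(c)\ \text{ is invertible at every critical point } c, \tag{14a}$$
$$2\nabla f(x)\nabla f(x)^T-f(x)f''(x)\ \text{ is a nonzero matrix for every } x. \tag{14b}$$

By (14b), almost every direction is admissible at each point. By (14a), the critical set is finite. It is almost surely avoided from a non-critical start, since only one line through $x$ meets a given point $c\ne x$.

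**Remark 1.** Definition 1 and (14) hold for all polynomials of degree $m$ outside a proper algebraic subset. Indeed, the 2-jet of $f$ at a given point is arbitrary. A singular zero or a degenerate critical point there imposes $n+1$ conditions. A failure of (14b) with $f(x)\neq0$ imposes $n(n+1)/2>n$ conditions. The point itself has only $n$ parameters. Similarly, $\nabla F=0$ imposes $n$ conditions at a point of a projective space of dimension $n-1$.

**Lemma 5.** *Assume (14), let $R>0$, and let $U:=\Omega\cup\{x:\|x\|>R\}$. For the method (3), every non-critical point belongs to $S(U)$.*

*Proof.* The complement $X$ of $S(U)$ is compact. It contains no zero of $f$, and it contains all successors of its points. With $g:=1/f$, the step (3) is
$$h=\frac{2\,\nabla g\cdot d}{Q(d)}\,d,\qquad Q(d):=d\cdot g''d, \tag{15}$$
and it is admissible when $Q(d)\ne0$. Suppose $X$ contains a non-critical point.

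*The form $Q$ has no nontrivial zero at any non-critical $y\in X$.* All steps from $y$ have length at most $2R$, and admissible directions are dense. Therefore
$$|\nabla g\cdot d|\,\|d\|\le R\,|Q(d)|\qquad\text{for all } d. \tag{16}$$
Suppose $Q(a)=0$ with $a\ne0$. Then $\nabla g\cdot a=0$. Choose $b$ with $\nabla g\cdot b\ne0$, so that $Q(b)\ne0$ and $a,b$ are independent. Put $d=a+tb$ in (16) and divide by $|t|$ to get
$$|\nabla g\cdot b|\,\|a+tb\|\le R\,|2b\cdot g''a+tQ(b)|.$$
By continuity this holds for all $t\in\mathbb K$. The right side vanishes for some $t$ and the left side never does, a contradiction.

Over $\mathbb C$ every quadratic form in $n\ge2$ variables has a nontrivial zero, so the lemma is proved in that case.

*The real case.* Now $g''$ is definite at every non-critical $y\in X$. By (15), the successors of $y$ fill the ellipsoid
$$\{y+h:\ Q(h)=2\nabla g\cdot h\}, \tag{17}$$
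which is connected and passes through $y$.

Let $X_0$ be a connected component of $X$ containing a non-critical point. It is compact, contains the ellipsoids of its non-critical points, and has no isolated points. Its critical points are limits of its non-critical points, so by (14a) $g''$ is definite at them too. By connectedness the sign of $g''$ is constant on $X_0$. Replacing $f$ by $-f$ if necessary, we take it to be positive.

Let $y$ maximize $g$ on $X_0$. If $y$ is critical, it is a strict local minimizer of $g$, which is impossible because it is not isolated in $X_0$. If $y$ is not critical, then small $h\ne0$ in (17) give
$$g(y+h)-g(y)=\nabla g\cdot h+\tfrac12Q(h)+o(\|h\|^2)=Q(h)+o(\|h\|^2)>0,$$
again a contradiction. $\square$

The following lemma is proved in Appendix A.

**Lemma 6.** *Assume (14). The critical set has an open neighborhood $N$ such that, from any non-critical point, the iterates of (3) almost surely lie outside $N$ infinitely often.*

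**Theorem 2.** Let $f$ be a nonsingular polynomial of degree $m\ge2$ in $n\ge2$ variables that satisfies (14), with $Z$ unbounded, and let $\nabla f(x^0)\neq0$. Then the method (3), with independent uniform directions, converges almost surely to a zero, with order 3.

*Proof.* Take $R$ from Lemma 4 and $U$ as in Lemma 5. Lemmas 2(a) and 4 give $\inf_Uw>0$. By Lemma 5, the compact set $\{\|x\|\le R\}\setminus N$ lies in $S(U)$. By Lemma 2(c), $w$ then has a positive lower bound on the whole complement of $N$. Lemma 6 shows that almost surely $w(x^k)\not\to0$, and Lemma 2(b) gives the claim. $\square$

### 5. Comparison with Brownian motion

In this section $f$ is any $C^1$ function on $\mathbb R^n$, $n\ge2$. An iteration that reaches a zero stays there.

We use three classical facts about Brownian motion $B$ started at $x$, see [12].

- It hits any hyperplane almost surely. If the hyperplane is at distance $s>0$ from $x$, the first hitting point $y$ has the density
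$$\frac{2s}{\omega_n\|y-x\|^n}, \tag{18}$$
where $\omega_n$ is the area of the unit sphere in $\mathbb R^n$.
- For $0<r<\|x\|$, it enters the open ball of radius $r$ about the origin with probability $(r/\|x\|)^{n-2}$. This equals 1 for $n=2$.
- For $n\ge3$, $\|B(t)\|\to\infty$ almost surely.

Simulating Brownian motion by successive exits from simple regions goes back to Muller [13], and planes have been used in this way to compute capacities [8]. The iteration (2) turns out to be a walk of this kind.

**Theorem 3.** Let $f\in C^1(\mathbb R^n)$, $n\ge2$. Assume that the iteration (2) from $x^0$, with independent uniform directions, is almost surely defined for all $k$. Then:

- (a) The iterates can be realized as $x^k=B(\tau_k)$, where $B$ is a Brownian motion from $x^0$ and $0=\tau_0\le\tau_1\le\cdots$ are finite stopping times. If $\tau_\infty:=\lim\tau_k$ is finite, they converge to $B(\tau_\infty)$, which is a zero of $f$.
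- (b) For $n\ge3$, almost surely the iterates either converge to a zero or tend to infinity. The probability of convergence is at most the probability that $B$ hits $Z$.
- (c) If $f$ is convex and $f(x^0)>0$, then whenever $B$ hits $Z$, the iterates converge to the first hitting point.

*Proof.* (a) An area element $dy$ of $H_x$ subtends at $x$ the solid angle $s\,dy/\|y-x\|^n$, and the directions $\pm d$ give the same successor. So $x_+$ has the density (18).

Let $\tau_{k+1}$ be the first time from $\tau_k$ on at which $B$ lies in $H_{B(\tau_k)}$, with $\tau_{k+1}=\tau_k$ if $B(\tau_k)\in Z$. By the strong Markov property, the sequence $B(\tau_k)$ has the law of the iteration.

If $\tau_\infty<\infty$, then $x^k\to B(\tau_\infty)$ and $|f(x^k)|\le\|\nabla f(x^k)\|\,\|x^{k+1}-x^k\|\to0$.

(b) If $\tau_\infty=\infty$, then $\|x^k\|\to\infty$. Otherwise (a) applies, and $B$ hits $Z$.

(c) Let $\sigma$ be the first time that $B$ hits $Z$. Convexity gives $f\ge\ell_{x^k}$. By induction $f(x^k)\ge0$ for all $k$, and $f(B(t))>0$ for $\tau_k\le t<\tau_{k+1}$. Thus $\tau_\infty\le\sigma$. If $\sigma<\infty$, then $B(\tau_\infty)\in Z$ by (a), and so $\tau_\infty=\sigma$. $\square$

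**Remark 2.** For $f(x)=\|x\|^2-1$ and $\|x^0\|>1$, the probability of convergence is exactly $\|x^0\|^{2-n}$, and the limit is distributed according to harmonic measure.

### 6. The directional Newton method (2) with a bounded zero set

Let $f$ again be a nonsingular polynomial, now with $Z$ bounded and nonempty. Then $\mathbb K=\mathbb R$, and we may assume that $F$ is positive definite.

**Lemma 7.** *For the method (2), every non-critical point belongs to $S(\Omega)$.*

*Proof.* Let $X$ be the complement of $S(\Omega)$. It is closed, and it contains $H_y$ for each of its non-critical points $y$. It therefore suffices to show that $X$ contains no hyperplane.

Suppose that it does, and fix $z\in Z$. Since $X$ is closed, some hyperplane $H\subset X$ is nearest to $z$ among those contained in $X$. It misses $Z$, and $f>0$ far from the origin, so $f>0$ on all of $H$.

For $y\in H$ let
$$\varphi(y):=\ell_y(z)=f(y)+\nabla f(y)\cdot(z-y).$$
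If $\varphi(y)=0$, then $y$ is not critical and $z\in H_y\subset X$, which is false. Also $\varphi(y)=(1-m)F(y)+O(\|y\|^{m-1})$ is negative for large $y$. Since $H$ is connected, $\varphi<0$ on $H$.

Now let $y$ be the point of $H$ nearest to $z$. We have $\ell_y(z)<0<\ell_y(y)$. Hence $y$ is not critical, and the hyperplane $H_y\subset X$ meets the open segment from $z$ to $y$. This contradicts the choice of $H$. $\square$

**Theorem 4.** Let $f$ be a real nonsingular polynomial of degree $m\ge2$ with $Z$ bounded and nonempty, and let $x^0$ be neither a zero nor a critical point. Apply (2) with independent uniform directions. Then:

- (a) For $n=2$, the iterates converge almost surely to a zero, with order 2.
- (b) For $n\ge3$, they do so with a probability $w(x^0)$ strictly between 0 and 1, and otherwise almost surely tend to infinity. There are $c_1,c_2>0$, depending on $f$, such that for all large $\|x^0\|$
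$$c_1\|x^0\|^{2-n}\le w(x^0)\le c_2\|x^0\|^{2-n}. \tag{19}$$

*Proof.* As $\|x\|\to\infty$, the ratio $x\cdot\nabla f/f$ tends to $m\ge2$, and $s/\|x\|$ stays bounded away from 0. Choose $R_0>0$ and $0<c<1$ such that
$$f>0,\qquad x\cdot\nabla f\ge\tfrac32f,\qquad s\ge2c\|x\|\qquad\text{for }\|x\|\ge R_0. \tag{20}$$
For such $x$ we have $\ell_x(y)\le-\frac12f(x)+\|\nabla f(x)\|\,\|y\|$. Therefore
$$\ell_x(y)\ge0\quad\text{implies}\quad\|y\|\ge c\|x\|. \tag{21}$$
Let $R_1:=R_0/c$ and $Y:=\{R_0\le\|x\|\le R_1\}$. The shell $Y$ is compact and has no critical points. By Lemmas 2 and 7, $w\ge q$ on $Y$ for some $q>0$.

Start at a point $x$ with $\|x\|>R_1$. By (21), the first iterate of norm at most $R_1$, if there is one, lies in $Y$. If there is none, the step lengths are bounded below by (20), so $\tau_\infty=\infty$. By (21), the Brownian path then never enters the open ball of radius $R_0$. The iterates thus visit $Y$ whenever $B$ enters that ball, and
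$$w(x)\ge q\,(R_0/\|x\|)^{n-2}\qquad\text{for }\|x\|>R_1. \tag{22}$$

*Proof of (a).* For $n=2$, (22) gives $w\ge q$ outside the ball of radius $R_1$. The same bound holds at non-critical points of that ball with $s>2R_1$, since all their successors lie outside it.

The remaining non-critical points form the set $\{\|x\|\le R_1,\ |f|\le2R_1\|\nabla f\|\}$. It is compact, and by Definition 1 it contains no critical point. So Lemmas 2(c) and 7 bound $w$ below on it. Lemma 2(b) now gives the claim.

*Proof of (b).* A sequence converging to a zero eventually lies in $\Omega$. By Lemma 2(a)–(b), convergence to a zero is therefore almost surely of order 2.

Theorem 3(b) then gives the stated alternative. It also gives $w(x)\le(R_0/\|x\|)^{n-2}$ for $\|x\|>R_0$, which together with (22) proves (19). Lemmas 2 and 7 give $w(x^0)>0$. Finally $\|x^1\|>2R_0$ with positive probability, so $w(x^0)<1$. $\square$

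The escape to infinity can be prevented by favoring the gradient. Let
$$d:=\frac{\nabla f(x)}{\|\nabla f(x)\|}+W, \tag{23}$$
where $W$ is a centered Gaussian vector in $\nabla f(x)^\perp$ with covariance $I/(n-1)$, drawn afresh at each step.

**Theorem 5.** Let $f$ be a real nonsingular polynomial of degree $m\ge2$ in $n\ge2$ variables, with $Z\ne\emptyset$, and let $\nabla f(x^0)\ne0$. Then the method (2) with the directions (23) converges almost surely to a zero, with order 2.

*Proof.* The successor still has a density on $H_x$. Since $\mathbb E\|W\|^2=1$, Markov's inequality shows that (7) fails for $d/\|d\|$ with probability at most $2\theta_j^2/n\le\theta_j$. Every nonempty open set of lines $\mathbb Rd$ has a probability bounded below, uniformly in $x$. Lemmas 2 and 4 use nothing else about the law of the directions, so they remain valid.

If $Z$ is unbounded, the proof of Theorem 1(a) applies, because the step has length $s\sqrt{1+\|W\|^2}$ and $\|W\|$ is unbounded.

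If $Z$ is bounded and $\|x\|>R_1$, then (20) gives
$$\mathbb E\|x_+\|^2=\|x\|^2-2s^2\Big(\frac{x\cdot\nabla f}{f}-1\Big)\le\|x\|^2-4c^2R_1^2.$$
So the iterates return almost surely to the ball of radius $R_1$, and by (21) they enter it in $Y$. Hence $w$ is bounded below outside that ball, and the proof of Theorem 4(a) applies. $\square$

### 7. Examples

The examples are real and use the cubic $\psi$ of (4). Its Newton map exchanges 0 and 1, and has derivative 0 at 0.

**Example 1.** *The gradient direction fails on an open set.* Let $f=\psi(x_1)+\frac14(x_2^2+\dots+x_n^2)$ and $d=\nabla f$. The method (2) exchanges the origin and $(1,0,\dots,0)$. The multipliers of this cycle are 0 along the first axis and $3/8$ along the others. The cycle is attracting, so it persists for all nearby cubics, including nonsingular ones.

**Example 2.** *Nonsingularity at infinity cannot be dropped.* The quintic
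$$f=\psi(x_1)+x_1^2(x_1-1)^2x_2$$
has an unbounded zero set and no critical points. Its second term vanishes, with its gradient, on the lines $x_1=0$ and $x_1=1$. Starting on either line, the method (2) alternates between them for every choice of admissible directions.

**Example 3.** *A power of $\kappa$ is needed in (13).* Let $f=\psi(x_1)+\varepsilon x_2^3$ with small $\varepsilon>0$, so that $\kappa$ is of order $1/\varepsilon$. With the Cauchy variable $\xi:=d_2/d_1$, the step (2) is $(h,\xi h)$, where
$$h=-\frac{\psi(x_1)+\varepsilon x_2^3}{\psi'(x_1)+3\varepsilon x_2^2\xi}.$$
While both terms containing $\varepsilon$ are smaller in modulus than a suitable constant, $x_1$ alternates between small intervals about 0 and 1, with $|h|\le2$ and $f\ge\frac12$.

Start at the origin. With probability at least $\frac12$, the first $k$ values of $|\xi|$ are at most $2k$. By induction, $|x_2|\le4k^2$ and both terms are at most $96\,\varepsilon k^6$, provided this number is small. So with probability at least $\frac12$, the residual stays at least $\frac12$ for a number of steps of order $\kappa^{1/6}$.

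### 8. Conclusions

For nonsingular polynomials of degree $m\ge2$ in $n\ge2$ variables with $Z\neq\emptyset$, the results for independent uniform directions are as follows. The starting point is neither a zero nor a critical point.

| Case | Newton method (2) | Halley method (3), under (14) |
|---|---|---|
| complex, or real of odd degree | order 2 almost surely, with the bound (13) | order 3 almost surely |
| real of even degree, $Z$ unbounded | order 2 almost surely | order 3 almost surely |
| real, $Z$ bounded, $n=2$ | order 2 almost surely | not decided here |
| real, $Z$ bounded, $n\ge3$ | order 2 with probability in $(0,1)$ | not decided here |

No smallness condition, damping or line search is needed. The directions (23) give almost sure convergence of (2) in the last case as well.

The exponents in (13) have not been optimized, and no such bound is proved here for the Halley method. The quasi-Halley method of [9] is not covered.

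## Appendix A: Proof of Lemma 6

*Proof.* Assume that there are critical points, since otherwise $N=\emptyset$ will do. Let $c$ be one of them and let $G:=g''(c)$, where $g=1/f$. The matrix $G$ is invertible by (14a). For a fixed direction with $d\cdot Gd\ne0$, (15) gives
$$x_+-c=M_d(x-c)+O(\|x-c\|^2),\qquad M_d:=I+\frac{2\,dd^TG}{d\cdot Gd},\qquad\det M_d=3. \tag{A.1}$$
We first pass from growth of volume to growth of every vector, an idea familiar from the theory of random matrix products [4].

*The linear iteration.* We claim that for all large $k$,
$$\mathbb E\log\|M_{d^{k-1}}\cdots M_{d^0}v\|\ge2\qquad\text{for every unit vector }v. \tag{A.2}$$
The product $P:=M_{d^{k-1}}\cdots M_{d^1}$ has norm at least $3^{(k-1)/n}$. By the singular value decomposition, there is a unit vector $a$, depending only on $P$, such that $\|Py\|\ge\|P\|\,|a\cdot y|$ for all $y$. Now
$$a\cdot M_dv=\frac{\Phi(d)}{d\cdot Gd},\qquad\Phi(d):=(a\cdot v)(d\cdot Gd)+2(a\cdot d)(d\cdot Gv).$$

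The quadratic form $\Phi$ is not identically zero. This is clear if $a\cdot v=0$. Otherwise, the symmetric matrix of $\Phi$ multiplied by $G^{-1}$ has trace $(n+2)\,a\cdot v\neq0$. By compactness, $\|\Phi\|:=\max_{\|d\|=1}|\Phi(d)|$ has a positive lower bound, uniformly in $a$ and $v$.

Next, $\mathbb E\log|\Phi(d)|\ge\log\|\Phi\|-C_1$, with $C_1$ depending only on $n$. To see this, replace $d$ by a standard Gaussian vector, which changes the expectation by a constant. In suitable orthonormal coordinates,
$$|\Phi(d)|=\|\Phi\|\,|d_1-r_1|\,|d_1-r_2|,$$
where $r_1,r_2\in\mathbb C$ depend only on the other coordinates. It remains to note that $\mathbb E\log|d_1-r|$ is bounded below, uniformly in $r\in\mathbb C$.

The direction $d^0$ is independent of $P$, and $|d^0\cdot Gd^0|\le\|G\|$. The left side of (A.2) is therefore at least $\frac{k-1}n\log3-C_2$, with $C_2$ independent of $k$ and $v$. This proves (A.2). Fix one $k$ that serves all the critical points.

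*The nonlinear iteration.* Summing over the critical points, let
$$V(x):=\sum_c\log\|x-c\|,\qquad\Delta(x):=V(x^k)-V(x^0)\quad\text{for }x^0=x.$$
Since $x^{i+1}$ lies on the line through $x^i$ with direction $d^i$,
$$\frac{\|x^{i+1}-c\|}{\|x^i-c\|}\ge\operatorname{dist}\Big(\frac{x^i-c}{\|x^i-c\|},\ \mathbb Kd^i\Big).$$
The law of the right side does not depend on $x^i$, and its logarithm is square integrable. The negative part of $\Delta(x)$ is therefore bounded in $L^2$, uniformly in $x$.

We claim that there are a number $b$ and a bounded open neighborhood $N$ of the critical set such that
$$\mathbb E\min\{\Delta(x),b\}\ge1\qquad\text{for all non-critical }x\in N. \tag{A.3}$$
If not, there are non-critical points $y^j$, tending to some critical point $c$, with $\mathbb E\min\{\Delta(y^j),j\}<1$. Passing to a subsequence, we may assume that $(y^j-c)/\|y^j-c\|\to v$.

Use the same directions for all $j$. By (A.1), almost surely
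$$\Delta(y^j)\to\log\|M_{d^{k-1}}\cdots M_{d^0}v\|,$$
since the terms belonging to the other critical points tend to 0. The negative parts are uniformly integrable, so Fatou's lemma and (A.2) give $\liminf\mathbb E\min\{\Delta(y^j),j\}\ge2$. This contradiction proves (A.3).

*Escape from $N$.* Let
$$X_j:=\min\{V(x^{(j+1)k})-V(x^{jk}),\,b\}.$$
These variables have uniformly bounded second moments. By (A.3), the conditional mean of $X_j$ is at least 1 whenever $x^{jk}\in N$.

On the event that the iterates eventually stay in $N$, the strong law for martingale differences gives $\sum X_j=+\infty$ almost surely, and hence $V(x^{jk})\to+\infty$. But $V$ is bounded above on $N$, so this event has probability 0. $\square$
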